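# A SUPERLINEAR LOWER BOUND FOR SPARSE LINEAR PROGRAMMING OVER THE REALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of real operations needed for linear programming is studied. It is shown that deciding the feasibility of a system of linear inequalities with $N$ nonzero coefficients requires $\Omega(N^{4/3}/\log^{7/3}N)$ steps in the worst case, for every algorithm that handles its input by $+,-,\times,/,\sqrt{\ }$ and comparisons. The bound uses no unproved hypothesis. It holds for randomized and nonuniform algorithms, and with three variables per inequality. It extends to the sparse forms of the extreme point, separation, hemisphere, relevancy, boundedness and matrix game problems. Feasibility requires the same number of sign tests even when polynomials of degree up to $2^{N^{1/4}}$ can be evaluated at no cost.

## 1. Introduction

A basic aim in the study of geometric algorithms is to learn how many operations a problem really requires. Dobkin and Reiss [11] collected a family of problems, each asking for a small piece of information about a convex hull in high dimension, and showed them to be polynomially equivalent to linear programming. They noted that these problems have too little output to give a lower bound, whereas a quadratic bound was known for the knapsack problem [10].

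Upper bounds have since advanced a long way. Khachiyan [17] gave an algorithm that is polynomial in the bit length of the input. Dense programs can now be solved to high accuracy in essentially the time of a matrix multiplication [16]. Smale's ninth problem [24] has also been settled: linear programming takes polynomially many operations on arbitrary real inputs [23, 19]. The remaining question in the real number model is the degree of this polynomial. In particular, could the number of operations be nearly linear in the number $N$ of nonzero coefficients?

To our knowledge, no superlinear lower bound for general algorithms was known. The existing bounds concern particular methods [18, 1], abstractions given by an oracle [25], or parallel time [22]. The usual techniques for computation trees meet an obstacle. Both feasibility and infeasibility have certificates that can be checked in $O(N)$ operations. Each answer therefore occupies only $2^{O(N)}$ connected components, and counting components [10, 5] gives nothing beyond $N$. Counting the faces of a polyhedron [15, 13] does no better, since $N$ inequalities define at most $2^N$ nonempty faces.

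In this paper we prove that feasibility requires

$$\Omega\big(N^{4/3}/\log^{7/3}N\big)$$

operations in the real number model, even with square roots and randomization. The same bound holds for the number of comparisons made by any algorithm that branches only on polynomials of degree at most $2^{N^{1/4}}$ in the data, such as subdeterminants. Such an algorithm cannot avoid the bound through faster linear algebra. Our instances are sparse and contain very long numbers, and the model has no floor function. Thus we obtain nothing new about dense inputs or about running time measured against bit length.

The proof has two ingredients. The first is a way of hiding a bit in a real number, so that a computation must spend about $n$ steps for each bit it learns. This uses initial monomials and gradients, following Grigoriev, Karpinski, Meyer auf der Heide and Smolensky [14] and Grigoriev [13]. Here these ideas yield a simulation of real computations by bit queries.

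The second ingredient is a linear system whose feasibility cannot be decided without learning about $n^3$ hidden bits. The system has size only about $n^3$, because it contains only about $n^2$ decoders, each of size $O(n)$ and each shared by many bits. Sharing would ordinarily admit false fractional solutions. We exclude them by means of the pointer functions of Göös, Pitassi and Watson [12], in the tree form introduced by Ambainis et al. [3].

Dobkin and Reiss weighed three possibilities for linear programming:

1. it is complete for nondeterministic computation,
2. it is easy,
3. it is neither.

They favored the third, and at the scale of polynomial time the second turned out to be true. We show that for sparse inputs over the reals, at the scale of nearly linear time, the third holds unconditionally.

## 2. Definitions

We first fix the models of computation. All logarithms in complexity bounds are to base 2.

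**Definition 1.** A *computation tree* has real inputs and three kinds of nodes. An arithmetic node applies $+,-,\times,/$ or $\sqrt{\ }$ to inputs, real constants or earlier values. A test node branches three ways on the sign of a value. A leaf accepts or rejects.

An algorithm for the real RAM without the floor function, or for the machine of [7], unfolds into such a tree. The depth of the tree is at most proportional to the running time. At the cost of doubling the depth, we assume that every divisor and every radicand is tested just before it is used. The root of zero is replaced by the constant zero, and an illegal operation by a leaf.

**Definition 2.** A *tree of degree $\Delta$* has only tests and leaves. Each test branches on the sign of an arbitrary real polynomial of degree at most $\Delta$ in the inputs.

**Definition 3.** A *randomized tree* of either kind is a probability distribution on finitely many trees. Its depth is the largest of their depths. It *solves* a problem if it is correct with probability at least $2/3$ on every input.

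A *query tree* is an ordinary decision tree that reads one input bit at each step.

We use three known results.

**Fact 1** [20]. The real solutions of a system of polynomial equations of degree at most $d$ in $q$ unknowns form at most $d(2d-1)^{q-1}$ connected components.

**Fact 2** [4, 21]. If a straight-line program of length $T$ computes $F$, then $O(T)$ further operations compute all partial derivatives of $F$. The proof applies the chain rule backwards. It covers square roots, and is valid wherever the divisors are nonzero and the radicands are positive.

**Fact 3** [8]. A first-order formula about ordered fields, with real constants, is equivalent to a Boolean combination of polynomial sign conditions. The same combination serves in every real closed field containing $\mathbf R$. Any two points in one component of a semialgebraic subset of $\mathbf R^q$ are joined within it by a continuous, piecewise smooth path.

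Fact 1 has the following consequence, observed by Ben-Or [5].

**Lemma 1.** *Let a subset of $\mathbf R^q$ be defined by $O(T)$ sign conditions on the values of a straight-line program of length $T$. Then this set and each of its projections has $2^{O(T+q)}$ components.*

**Proof.** Introduce an unknown for each value. Express $g\ne0$ by $gg'=1$ and $g\ge0$ by $g=s^2$, with new unknowns $g'$ and $s$. Every instruction and sign condition then becomes a bounded number of equations of degree at most two. Apply Fact 1. A projection cannot increase the number of components. ∎

## 3. Forms of linear programming

The problems below are recognition versions of problems studied in [11]. Their inputs are sparse arrays. A *pattern* of size $N$ specifies the dimensions of the arrays and $N$ positions in them. An input assigns a real number to each of these positions, and all other entries are zero. A different tree may be used for each pattern, so work that depends only on the pattern is free.

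**Linear inequalities**
*Given:* A matrix $A$ and a vector $b$.
*Determine:* Whether $Ax\le b$ has a real solution.

**Linear programming**
*Given:* $A$, $b$ and $c$ such that $\max\{c^{\mathsf T}x: Ax\le b\}$ exists.
*Determine:* Whether this maximum is positive.

**Relevancy**
*Given:* A list of linear inequalities.
*Determine:* Whether the first follows from the others.

**Boundedness**
*Given:* A list of halfspaces.
*Determine:* Whether they have a bounded intersection.

The next three problems concern sets of points.

**Extreme point**
*Given:* Points $P_0,P_1,\dots,P_q$.
*Determine:* Whether $P_0$ lies outside the convex hull of the others.

**Set–set separation**
*Given:* Two finite sets of points.
*Determine:* Whether some hyperplane strictly separates them.

**Hemisphere problem**
*Given:* Points on the unit sphere.
*Determine:* Whether some open hemisphere contains them all.

The last problem comes from game theory.

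**Two person game**
*Given:* The payoff matrix of a zero-sum game.
*Determine:* Whether the value of the game is nonnegative.

## 4. A pointer problem

Our hard instances encode a problem about bits. It is a conjunction of pointer problems, as in [12], with the pointers arranged in binary trees, as in [3]. We need the copies to avoid one another, so we include a proof of the query bound.

Let $n=2^h$ with $h\ge4$, and let $r=n/4$. A *sheet* is an $n\times n$ array of cells, whose rows and columns are named by the vectors in $\{0,1\}^h$. Each cell holds $4h+2$ bits: a *root bit*, a *mark bit*, a left address and a right address. An address consists of a row name and a column name.

Consider the binary tree on the nodes $1,\dots,n$ in which the children of $v$ are $2v$ and $2v+1$, when these do not exceed $n$. Every node has depth at most $h$. We *plant* this tree in a sheet by placing one node in each row and filling the cells as follows.

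- The cell of a node holds the addresses of the cells of its children. For a missing child it holds its own address.
- The cell of the root has root bit 1. Its mark bit may be 0 or 1.
- The cell of every other node has root bit 0 and mark bit 1.
- An unoccupied cell holds only zeros.

A *stack* is a sequence of $r$ planted sheets in which no position is occupied in two different sheets, and the $r$ roots lie in different rows. It consists of $m=rn^2(4h+2)$ bits. We call it *positive* if every root has mark bit 0.

**Pointer problem**
*Given:* A stack.
*Determine:* Whether it is positive.

Let $\mathcal D_+$ be the uniform distribution on positive stacks. Let $\mathcal D_-$ be obtained from it by marking the root of one uniformly chosen sheet.

**Lemma 2.** *For a query tree of depth at most $q$, the probabilities of acceptance under $\mathcal D_+$ and $\mathcal D_-$ differ by at most $48(h+4)q/n^3$.*

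**Proof.** We let each query read a whole cell. Under $\mathcal D_+$, let $p_i$ be the probability that the root cell of sheet $i$ is read, and let $q_i$ be the expected number of reads in sheet $i$. Marking an unread root does not change the computation. The difference in question is therefore at most $\frac1r\sum_i p_i$. Since $\sum_iq_i\le q$, it suffices to prove
$$p_i\le 12(h+4)q_i/n^2. \tag{1}$$

Fix all sheets other than sheet $i$. We prove (1) under this conditioning and then average. The matching of nodes to rows in sheet $i$ is uniform, subject to the root avoiding $r-1$ given rows. The occupied columns of the rows are independent of this matching and of one another. Each is uniform among more than $3n/4$ permitted columns.

We give the query tree extra information. Initially all rows are *closed*. A read in a closed row is a *hit* if it finds the occupied cell, or if it is the $(n/4)$th read in that row. At a hit we announce which node lies in the row, together with the positions of that node and all its descendants. Their rows become *open*. A read in an open row gives no new information.

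Given the history, the unannounced nodes are uniformly matched to the closed rows, subject to the restriction on the root. Independently, the occupied column of each closed row is uniform among its permitted unread columns. There are more than $n/2$ of these. The expected number of hits is thus at most
$$2q_i/n+4q_i/n=6q_i/n .$$
Whether the next read is a hit is independent of the matching.

Consider a hit made while $c>n/2$ rows are closed. More than $n/4$ closed rows are permitted for the root, so the node hit is the root with probability at most $4/n$. This case contributes at most 4 to the expected number of rows opened. Otherwise the node is uniform among the other $c-1$ unannounced nodes. Each of these lies in the subtrees of at most $h$ of them. Hence the hit opens at most $h+4$ rows in expectation.

If the root cell is read, then every row ends up open. In that event, the hits made while more than $n/2$ rows were closed have opened at least $n/2$ rows. Therefore $p_i\,n/2\le(h+4)\,6q_i/n$, which is (1). ∎

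## 5. Reduction to linear inequalities

We now express the pointer problem by a small system of inequalities. Put $Q=2^n$, and let $K\subset\mathbf R^3$ be the cone generated by the points $(1,j,j^2)$ for $j=0,1,\dots,Q$. Although $K$ has exponentially many facets, repeated reflection gives it a short description. This idea is due to Ben-Tal and Nemirovski [6], and appears for the parabola in [9].

**Lemma 3.** *A point $(w,\xi,\zeta)$ lies in $K$ if and only if there are $s_0,\dots,s_n$ such that, with $s_{-1}=0$,*
$$s_{\ell-1}\le s_\ell\le 2^\ell w-s_{\ell-1}\quad(0\le\ell\le n),\qquad \xi=s_n,\qquad \zeta=\sum_{\ell=0}^n2^\ell(s_\ell-s_{\ell-1}).$$

**Proof.** The inequalities imply $w\ge0$, and $w=0$ forces every $s_\ell$ to vanish. We may therefore take $w=1$. Let $\Pi_\ell$ be the set of pairs $(\xi,\zeta)$ obtained by stopping the description at index $\ell$. This set is convex, and $\Pi_{-1}=\{(0,0)\}$.

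The affine map
$$(\xi,\zeta)\mapsto\big(2^\ell-\xi,\ \zeta+2^\ell(2^\ell-2\xi)\big)$$
sends $(j,j^2)$ to $(2^\ell-j,(2^\ell-j)^2)$. Since $\xi\le2^{\ell-1}$ on $\Pi_{\ell-1}$, the set $\Pi_\ell$ is the union of the segments joining the points of $\Pi_{\ell-1}$ to their images. Being convex, it is the convex hull of $\Pi_{\ell-1}$ and its image. By induction it is the convex hull of the points $(j,j^2)$ with $0\le j\le2^\ell$. ∎

Let $J=\{1,\dots,Q-1\}$, and let $\beta_1,\dots,\beta_m$ be the bits of a stack. An *encoding* of the stack is a vector $\theta\in\mathbf R^m$ of the form
$$\theta_e=a_e+\sigma_e\varepsilon_e,\qquad a_e\in J,\quad \sigma_e=(-1)^{\beta_e},\quad 0<\varepsilon_e\le\tfrac14 .$$
A *claim* is a statement "$\beta_e=v$". Its *point* is
$$p=\big(1,\ \xi,\ \xi^2+\tfrac3{16}\big),\qquad\text{where }\ \xi=\theta_e-\tfrac14(-1)^v .$$
Always $\frac12\le\xi\le Q-\frac12$. The distance from $\xi$ to the nearest integer is $\frac14-\varepsilon_e$ if the claim is true, and $\frac14+\varepsilon_e$ if it is false.

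One copy of $K$ will examine $r$ claims at once, with powers of a small number $\tau$ giving priority to the earlier claims. Put
$$\kappa=\frac1{2n(4h^2)^h},\qquad \mu=\frac{\kappa}{4rQ^2},$$
and assume throughout this section that
$$0<\tau\le\mu\min_e\varepsilon_e. \tag{2}$$

**Lemma 4.** *Let $p_1,\dots,p_r$ be the points of $r$ claims, let $y_1,\dots,y_r\ge0$, and consider the condition*
$$\sum_{i=1}^r\tau^iy_ip_i\in K. \tag{3}$$

(a) *If every claim with $y_i>0$ is true, then* (3) *holds.*

(b) *Suppose that* (3) *holds and claim $i$ is false. If $y_{i'}=0$ for all $i'<i$, and $y_{i'}\le\eta$ for all $i'>i$, where $\eta\ge0$, then $y_i\le\kappa\eta$.*

**Proof.** The section of $K$ at $w=1$ is defined by $\zeta\le Q\xi$ and the inequalities
$$\lambda_j(w,\xi,\zeta)=\zeta-(2j+1)\xi+j(j+1)w\ge0\qquad(0\le j<Q).$$
The point of any claim satisfies the first inequality, because $\xi(Q-\xi)>\frac3{16}$. It also satisfies
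$$\lambda_j(p)=(\xi-j)(\xi-j-1)+\tfrac3{16}\le Q^2 .$$
If $\xi$ is within $\frac14$ of an integer, then every $\lambda_j(p)$ is nonnegative. So the points of true claims lie in $K$, which gives (a).

For a false claim about bit $e$, take $j=\lfloor\xi\rfloor$. Then
$$\lambda_j(p_i)=\tfrac3{16}-(\tfrac14+\varepsilon_e)(\tfrac34-\varepsilon_e)\le-\varepsilon_e/4 .$$
Applying $\lambda_j$ to (3) and dividing by $\tau^i$ gives $y_i\varepsilon_e/4\le r\tau Q^2\eta$. Now (b) follows from (2). ∎

We can now define the system $\Sigma(\theta,\tau)$. The index $i$ ranges over sheets, $t$ and $t'$ over rows, and $j$ over columns. All variables are nonnegative.

The variable $u_{it}$ is meant to indicate the row of the root, and $x_{itj}$ the occupied cells. We require
$$\sum_tu_{it}=1,\qquad\sum_iu_{it}\le1,\qquad\sum_jx_{itj}=1,\qquad\sum_ix_{itj}\le1. \tag{4}$$
We write $X_{itj}=\sum_{i'<i}x_{i'tj}$.

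For each cell of each sheet there are $8h+2$ kinds of claims, and each claim has a variable called its *weight*:

- $M_{itj}$ is the weight of the claim that the mark bit is 0;
- $R_{itj}$ is the weight of the claim that the root bit is 0;
- $Y^{\alpha,v}_{itj}$ is the weight of the claim that address bit $\alpha$ equals $v$, for $1\le\alpha\le4h$ and $v\in\{0,1\}$.

The weights must satisfy
$$M_{itj}\ge u_{it}-X_{itj},\qquad R_{itj}\ge u_{it}-x_{itj}-X_{itj}, \tag{5}$$
$$\max(M_{itj},R_{itj})\le\min(u_{it},\,1-X_{itj}), \tag{6}$$
$$Y^{\alpha,0}_{itj}+Y^{\alpha,1}_{itj}=x_{itj}. \tag{7}$$

Next we make the pointers binding. For $d\in\{\text{left},\text{right}\}$, collect the numbers $\sum_jY^{\alpha,1}_{itj}$, as $\alpha$ runs over the bits of address $d$, into a row part $P^d_{it}\in[0,1]^h$ and a column part $C^d_{it}\in[0,1]^h$. Let $Z_{it}=\sum_jx_{itj}\,j\in[0,1]^h$. For all $i,t,t',d$ we require
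$$\|Z_{it'}-C^d_{it}\|_\infty\le\|P^d_{it}-t'\|_1. \tag{8}$$
Since $t'$ is a vertex of the cube, the right side is an affine function of $P^d_{it}$ on $[0,1]^h$. Thus (8) consists of $2h$ linear inequalities.

Finally, for each position $(t,j)$ and each kind of claim, we impose (3) on the $r$ claims of that kind at that position. There is one such claim in each sheet, and $y_i$ is its weight.

To keep the system sparse, we give $X,P,C,Z$ and the right sides of (8) their own variables, defining $X$ by running sums. Conditions (4)–(8) then have $O(n^2h)$ coefficients per sheet. Each of the $O(n^2h)$ conditions (3) is written with $O(n)$ coefficients by Lemma 3, using new variables $w,s_0,\dots,s_n$.

Thus $\Sigma(\theta,\tau)$ has a fixed pattern of size $O(n^3h)$. Its entries are polynomials of degree at most $n$ in $(\theta,\tau)$, with rational coefficients. They can all be computed in $O(n^3h)$ operations.

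**Lemma 5.** *Let $\theta$ encode a stack and let $\tau$ satisfy* (2). *Then $\Sigma(\theta,\tau)$ is feasible if and only if the stack is positive.*

**Proof.** Suppose that the stack is positive. Give $u$ and $x$ their intended values, so that (4) holds. Put
$$M_{itj}=u_{it}(1-X_{itj}),\qquad R_{itj}=u_{it}(1-X_{itj}-x_{itj}).$$
For each address bit, give the true claim weight $x_{itj}$ and the false claim weight 0. Then (5)–(7) hold.

The pair $(P^d_{it},C^d_{it})$ is now the address of an occupied cell. If $t'$ is the row of that cell, both sides of (8) vanish. Otherwise the right side is at least 1 and the left side is at most 1. Every claim of positive weight is true, because the row of a root contains no mark and no second root bit. Lemma 4(a) gives the conditions (3).

Conversely, take any solution. We show by induction on $i$ that the root of sheet $i$ is unmarked, and that $u$ and $x$ have their intended values in that sheet. Assume this for all earlier sheets. Let $(t,j_t)$ be the occupied cell of row $t$ in sheet $i$, and let $t^*$ be the row of the root. Put
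$$\eta_t=1-x_{itj_t},\qquad \eta=\sum_t\eta_t .$$

*Step 1: weights in the other sheets.* The position $(t,j_t)$ is unoccupied in all earlier sheets. Hence $X_{itj_t}=0$, and by (7) the earlier address claims at this position have weight 0. If row $t$ holds no earlier root, then by (6) the earlier weights $M$ and $R$ at this position also vanish. In every later sheet, each claim at this position has weight at most $\eta_t$, by (4), (6) and (7).

*Step 2: the root.* We assert that
$$u_{it}\le\kappa\eta_t\qquad\text{whenever the cell $(t,j_t)$ is marked in sheet $i$.} \tag{9}$$
If row $t$ holds an earlier root, then $u_{it}=0$ by (4). Otherwise $u_{it}\le M_{itj_t}\le\kappa\eta_t$, by (5), Step 1 and Lemma 4(b).

If the root were marked, (9) would apply to every row and give $1\le\kappa n$, which is false. So the root is unmarked.

Row $t^*$ holds no earlier root, and the claim that the root bit of $(t^*,j_{t^*})$ is 0 is false. The same argument gives
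$$u_{it^*}-x_{it^*j_{t^*}}\le R_{it^*j_{t^*}}\le\kappa\eta_{t^*}.$$
Adding (9) for all $t\ne t^*$, we obtain
$$\eta_{t^*}\le\kappa\eta. \tag{10}$$

*Step 3: the pointers.* Suppose that the node in row $t$ has a child in row $t'$, on side $d$. Consider one bit of this address. By Step 1 and Lemma 4(b), the wrong value has weight at most $\eta_t$ at $(t,j_t)$. By (7), that value has total weight at most $\eta_t$ in the rest of the row.

Every coordinate of $(P^d_{it},C^d_{it})$ is therefore within $2\eta_t$ of the corresponding bit of $(t',j_{t'})$. By (8),
$$\|Z_{it'}-j_{t'}\|_\infty\le(2h+2)\eta_t .$$
Since $j_{t'}$ is a vertex of the cube, we also have
$$\|Z_{it'}-j_{t'}\|_1=\sum_jx_{it'j}\|j-j_{t'}\|_1\ge\eta_{t'} .$$
It follows that $\eta_{t'}\le4h^2\eta_t$.

*Step 4: conclusion.* Every node has depth at most $h$. Step 3 and (10) give
$$\eta\le n(4h^2)^h\eta_{t^*}\le n(4h^2)^h\kappa\eta=\eta/2 .$$
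Thus $\eta=0$, and $x$ has its intended values in sheet $i$. By (9) and (4), so does $u$. This completes the induction. ∎

## 6. Real computations and bit queries

We next show that a computation learns few of the encoded bits. Nothing in this section depends on linear programming.

Order $\mathbf Q^{m+1}$ lexicographically, with the last coordinate most significant. Let $\mathbf F$ be the field of formal series $\sum_vc_vz^v$ in $z=(z_1,\dots,z_{m+1})$, with real coefficients and well-ordered sets of exponents in $\mathbf Q^{m+1}$. The *initial term* of a nonzero series is its term of least exponent. The series is positive if the coefficient of that term is positive. This field of Hahn series is real closed [2].

**Lemma 6.** *Let a first-order formula with real constants hold at $z\in\mathbf F^{m+1}$, and let $B>1$. There is an integer $D\ge2$ such that, for all sufficiently small $\delta>0$, the formula holds at every real point*
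$$\big(w_1\delta^{D},\,w_2\delta^{D^2},\dots,\,w_{m+1}\delta^{D^{m+1}}\big),\qquad 1/B\le w_e\le B .$$

**Proof.** By Fact 3 it is enough to preserve the signs of finitely many nonzero polynomials. Take $D$ greater than all their degrees. The integer $\sum_ev_eD^e$ then orders their exponents $v$ exactly as above. A polynomial with initial term $cz^v$ takes the value $\delta^{\sum v_eD^e}(cw^v+O(\delta))$, uniformly in $w$. For small $\delta$ this has the sign of $c$. ∎

We write $a+\sigma\varepsilon$ for the vector with coordinates $a_e+\sigma_e\varepsilon_e$, where $1\le e\le m$. We regard $\sigma\in\{\pm1\}^m$ as a string of bits.

**Lemma 7.** *Let a randomized tree of depth $T$ have inputs $\theta_1,\dots,\theta_m,\tau$. For each tree $\mathcal T$ in its support and each $a\in J^m$, there is a query tree $\mathcal T_a$ with the following properties.*

(a) *There are rationals $\varepsilon_1,\dots,\varepsilon_m\in(0,\frac14]$ and a rational $\tau$ satisfying* (2) *such that $\mathcal T(a+\sigma\varepsilon,\tau)=\mathcal T_a(\sigma)$ for all $\mathcal T$, $a$ and $\sigma$.*

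(b) *Let $1\le k\le m$. If $\mathcal T$ is a computation tree, the fraction of $a\in J^m$ for which $\mathcal T_a$ has depth at least $4k$ is at most*
$$2^{C_0(T+m)}|J|^{-k},$$
*where $C_0$ is an absolute constant. If $\mathcal T$ has degree $\Delta$, the same bound holds with an extra factor $(2T\Delta+2)^{k+1}$.*

**Proof.** *Step 1: the query tree.* Run $\mathcal T$ in $\mathbf F$ on the input $(a+\sigma z,z_{m+1})$. Whenever a nonzero value with initial term $cz^v$ is tested, query every $\sigma_e$ with $v_e\ne0$ that has not yet been queried. We must check that the answers received determine the next queries and, at the end, the output.

Let $\sigma'$ agree with $\sigma$ on the bits queried at the first $\ell$ tests. Let $U\subseteq\{1,\dots,m\}$ index the remaining bits. The series in which every $z_e$ with $e\in U$ has only integer exponents form a subfield $\mathbf F_U$. The substitution $z_e\mapsto\sigma_e\sigma'_ez_e$, for $e\in U$, defines an automorphism $\varphi$ of $\mathbf F_U$. It preserves initial exponents, and it preserves any initial term whose exponent vanishes on $U$.

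We claim that until test $\ell+1$ or a leaf is reached, the two runs follow the same path, the values for $\sigma$ lie in $\mathbf F_U$, and $\varphi$ maps them to the values for $\sigma'$. This holds for the inputs and is preserved by rational operations. Each of the first $\ell$ tested values is zero or has an initial exponent vanishing on $U$. Its sign is thus the same in both runs.

A radicand has already been tested. It has the form $cz^v(1+g)$, where $c>0$, the exponent $v$ vanishes on $U$, and $g\in\mathbf F_U$ is infinitesimal. By the binomial series, its root $\sqrt c\,z^{v/2}(1+g)^{1/2}$ lies in $\mathbf F_U$. The image of this root under $\varphi$ has the same initial term, so it is the positive root in the other run. This proves the claim.

In particular, the two runs reach the same leaf, or they make the same queries at test $\ell+1$. Hence we have defined a query tree $\mathcal T_a$.

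*Step 2: proof of* (a). The statement that the run on $(a+\sigma z,z_{m+1})$ follows a given path is a first-order formula in $z$. Apply Lemma 6 to the conjunction of these formulas over all $\mathcal T,a,\sigma$, using the paths taken in $\mathbf F$. Put
$$\varepsilon_e=\delta^{D^e},\qquad\tau=\delta^{D^{m+1}}. \tag{11}$$
For a sufficiently small rational $\delta$, these numbers satisfy (a).

*Step 3: records.* Fix $\mathcal T$. Call $a$ *bad* if $\mathcal T_a$ makes at least $4k$ queries on some $\sigma$. For such $a$ and $\sigma$, form the product of a uniformly random subset of the nonzero values tested on the path. For each queried bit $e$, some tested value has a nonzero initial exponent in $z_e$. The same is then true of the product with probability at least $1/2$.

Hence some product $F$ has nonzero initial exponents in at least $2k$ of $z_1,\dots,z_m$. At least $k$ of these exponents have the same sign $\omega\in\{\pm1\}$. We obtain a set $S$ of $k$ indices such that the initial term $cz^v$ of $F^\omega$ has
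$$v_e>0\qquad\text{for all }e\in S .$$

Make one such choice for each bad $a$. The *record* of $a$ consists of the path, the subset of its tests, $\omega$, $S$, $\sigma$, and the numbers $a_e$ with $e\notin S$. The number of possible records is at most
$$3^T\cdot2^T\cdot2\cdot2^m\cdot2^m\cdot|J|^{m-k}. \tag{12}$$
It remains to bound the number of bad vectors that share a record.

*Step 4: passing to real numbers.* Fix a record. Choose $B$ so that $1/B<v_e<B$ for all $e\in S$ and for the exponents $v$ of all bad vectors with this record. On the cube $I=[1/B,B]^S$, the function
$$\psi_v(w)=\prod_{e\in S}w_e^{v_e}\exp(-w_e)$$
has its unique maximum at the interior point $w=(v_e)_{e\in S}$. Choose $0<\rho<1$ so that, for each of these finitely many $v$,
$$(1-\rho)\max_I\psi_v>(1+\rho)\max_{\partial I}\psi_v. \tag{13}$$

For each bad $a$ with this record, the following statement is true in $\mathbf F$: the run on $(a+\sigma z,z_{m+1})$ follows the recorded path, and
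$$1-\rho<F^\omega/(cz^v)<1+\rho .$$
The statement is first-order, since $v$ is rational. Apply Lemma 6 to the conjunction of these statements. With the resulting $D$, and with $\delta$ so small that $B\delta<\frac12$ as well, define $\varepsilon$ and $\tau$ anew by (11).

Fix this $\tau$, and fix $\theta_e=a_e+\sigma_e\varepsilon_e$ for $e\notin S$. These values depend only on the record. Let $\Omega\subseteq\mathbf R^S$ be the open set on which the arithmetic along the recorded path has nonzero divisors and positive radicands, and gives $F\ne0$. On $\Omega$ we have the smooth function
$$\Phi=\omega\ln|F|-\sum_{e\in S}\sigma_e\theta_e/\varepsilon_e ,$$
whose set of critical points is
$$W=\Big\{\theta\in\Omega:\ \omega\,\varepsilon_e\frac{\partial F}{\partial\theta_e}=\sigma_eF\ \text{ for all }e\in S\Big\}.$$
The set $W$ is semialgebraic. By Fact 3, $\Phi$ is constant on each of its components.

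*Step 5: counting.* For each bad $a$ with this record, consider the box
$$\{(a_e+\sigma_e\varepsilon_ew_e)_{e\in S}:\ w\in I\}.$$
These boxes are pairwise disjoint and lie in $\Omega$. On the box of $a$, the function $\exp\Phi$ is a positive constant times $\psi_v(w)$, up to a factor between $1-\rho$ and $1+\rho$.

By (13), the maximum of $\Phi$ on the box exceeds all its values on the boundary. The maximum is therefore attained at a point of $W$. The component of $W$ through that point cannot meet the boundary, so it lies inside the box. Thus the number of bad vectors with this record is at most the number of components of $W$.

For a computation tree, $F$ is computed by a program of length at most $2T$. By Fact 2 and Lemma 1, $W$ has $2^{O(T+k)}$ components. For a tree of degree $\Delta$, $F$ is a polynomial of degree at most $T\Delta$. One extra unknown expresses $F\ne0$, and Fact 1 bounds the number of components by $(2T\Delta+2)^{k+1}$. Multiplying by (12) and dividing by $|J|^m$ proves (b). ∎

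## 7. Main result

The preceding lemmas combine to give the lower bound.

**Theorem 1.** *There is a constant $\gamma>0$ with the following property. For every sufficiently large $N$, each of the problems below has a pattern of size at most $N$ on which every randomized computation tree that solves it has depth at least $\gamma N^{4/3}/\log^{7/3}N$:*

1. *Linear inequalities,*
2. *Linear programming,*
3. *Relevancy,*
4. *Boundedness,*
5. *Extreme point,*
6. *Set–set separation,*
7. *Hemisphere problem,*
8. *Two person game.*

*For Linear inequalities, the pattern can be chosen with at most three variables per inequality, and the tree need only be correct on rational inputs. For that problem the bound also holds for randomized trees of any degree $\Delta\le2^{N^{1/4}}$.*

**Proof.** We first treat trees whose inputs are $\theta$ and $\tau$, and then give the reductions.

(1) *The basic bound.* Suppose that a randomized tree of depth $T$ decides the feasibility of $\Sigma(\theta,\tau)$ for all rational encodings $\theta$ and all rational $\tau$ satisfying condition (2) of Section 5. Let it be either a computation tree or a tree of degree $\Delta\le n2^{n/2}$. We show that $T=\Omega(n^4/h)$.

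Put
$$k=\Big\lfloor\frac{n^3}{1920(h+4)}\Big\rfloor ,$$
and suppose that $T\le kn/(4C_0)$. We have $|J|\ge2^{n-1}$ and $m=O(n^3h)=o(kn)$. In the case of bounded degree we also have
$$(2T\Delta+2)^{k+1}\le2^{kn/2+o(kn)} .$$
In both cases the fraction in Lemma 7(b) is at most $2^{-kn/4+o(kn)}$. For large $n$ this is below $1/10$.

Choose $\mathcal T$ from the randomized tree, and independently choose $a$ uniformly from $J^m$. By Lemmas 5 and 7(a), the query tree $\mathcal T_a$ answers the pointer problem correctly with probability at least $2/3$ on each stack. Its acceptance probabilities under $\mathcal D_+$ and $\mathcal D_-$ therefore differ by at least $1/3$ on average.

When $\mathcal T_a$ has depth less than $4k$, Lemma 2 bounds this difference by $1/10$. The remaining choices have probability less than $1/10$. The average difference is thus at most $1/5$, a contradiction. Hence $T>kn/(4C_0)=\Omega(n^4/h)$.

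(2) *Linear inequalities.* Write each equation of $\Sigma$ as two inequalities, and break up long sums with variables for partial sums. The result has at most three variables per inequality and size $O(n^3h)$. Its entries are rational when $\theta$ and $\tau$ are.

A computation tree for this pattern gives a tree as in step (1), after $O(n^3h)$ operations to compute the entries. A tree of degree at most $2^{n/2}$ gives one of the same depth and of degree at most $n2^{n/2}$. Since $n^3h=o(n^4/h)$, the original tree has depth $\Omega(n^4/h)$ in either case.

(3) *A homogeneous form.* Return to $\Sigma$ as defined in Section 5, and multiply every constant term by a new nonnegative variable. This gives a system
$$y\ge0,\qquad Hy\ge0,$$
of size $O(n^3h)$. We include the rows of $y\ge0$ in $H$, so that no column of $H$ is zero.

If the new variable vanishes, then constraints (4)–(7) force $u$, $x$ and all weights to vanish. The defining equations and the inequalities of Lemma 3 then force the auxiliary variables to vanish. Hence $\Sigma$ is feasible if and only if the cone $\Gamma=\{y\ge0: Hy\ge0\}$ contains a nonzero point.

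(4) *Linear programming, Relevancy and Boundedness.* Let $s(y)$ be the sum of the coordinates of $y$. The maximum of $s$ on $\Gamma\cap\{s\le1\}$ is 1 if $\Sigma$ is feasible and 0 otherwise. The inequality $s\le0$ follows from those of $\Gamma$ exactly when $\Sigma$ is infeasible. This is also exactly when $\Gamma$ is bounded.

(5) *Extreme point and Set–set separation.* The origin lies in the convex hull of the columns of $(H\mid-\mathrm{Id})$ exactly when $\Gamma\ne\{0\}$. Otherwise, and only then, it can be strictly separated from them.

(6) *Hemisphere problem.* Scale these columns to unit length, using $O(n^3h)$ operations. The resulting points lie in an open hemisphere exactly when the origin can be strictly separated from the columns.

(7) *Two person game.* Let the maximizing player choose a column of $H$. The value is nonnegative exactly when some probability vector $y$ satisfies $Hy\ge0$, that is, when $\Gamma\ne\{0\}$.

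Each reduction uses $O(n^3h)$ operations and a fixed pattern of size $O(n^3h)$. By step (1), each problem requires depth $\Omega(n^4/h)$ on its pattern. Given $N$, take the largest $n=2^h$ for which these patterns have size at most $N$. Then $n=\Theta((N/\log N)^{1/3})$, so
$$n^4/h=\Theta\big(N^{4/3}/\log^{7/3}N\big).$$
Also $N^{1/4}\le n/2$ for large $N$, which covers the stated range of $\Delta$. ∎

## 8. Complexity of linear programming

We return to the three possibilities of the introduction. The standard of comparison is the problem studied by Dobkin and Lipton.

**Knapsack**
*Given:* $N$ real numbers.
*Determine:* Whether some subset of them has sum 1.

A positive answer can be guessed and checked in $O(N)$ operations. The set of negative instances has $2^{\Omega(N^2)}$ connected components [10].

By a *reduction of cost $T$* to Linear inequalities we mean a deterministic computation tree of depth at most $T$ whose leaves output systems. Each leaf names a pattern of size at most $T$ and fills it with inputs, constants or computed values. The system must be feasible exactly when the original instance is positive.

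**Theorem 2.** *For computation trees and sparse real inputs, all of the following hold.*

(a) *Both answers to Linear inequalities have real certificates that can be checked in $O(N)$ operations.*

(b) *For no fixed $\epsilon>0$ can Linear inequalities be solved in $O(N^{4/3-\epsilon})$ operations, even with randomization.*

(c) *Every reduction from Knapsack to Linear inequalities has cost $\Omega(N^2)$.*

**Proof.** Rows and columns that contain no position of the pattern may be ignored. A solution certifies feasibility. By Farkas' lemma, a vector $y\ge0$ with $y^{\mathsf T}A=0$ and $y^{\mathsf T}b=-1$ exists exactly when the system is infeasible. Either certificate is checked in $O(N)$ operations, which gives (a). Part (b) follows from Theorem 1.

For (c), consider the negative instances that reach a given leaf of a reduction of cost $T$. They are the projection of the set of pairs consisting of an instance that reaches the leaf and a Farkas vector for the resulting system. By Lemma 1 they form $2^{O(T+N)}$ components. There are at most $3^T$ leaves, so the set of all negative instances has $2^{O(T+N)}$ components. Hence $T=\Omega(N^2)$. ∎

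Part (a) is classical, and (c) is the standard counting argument. The new content is (b). Together they show that sparse feasibility lies in nondeterministic and co-nondeterministic linear time over the reals, but cannot be solved in nearly linear time. Nor is it complete for nondeterministic linear time under nearly linear reductions.

## 9. Conclusion

The argument had two parts. We showed that a real computation on suitably encoded bits can be simulated by a query tree that reads few of them. We then built a linear system whose feasibility cannot be decided without reading many more bits than the system has room to decode separately. Together these give a polynomially superlinear lower bound for sparse linear programming, and for related geometric problems, in the real number model.

Several questions remain. The exponent $4/3$ is far below the known upper bounds [19], and we have no reason to believe that it is the true one. Our systems carry the hidden bits in the constraint matrix, so the case of a fixed matrix with a variable right-hand side is not covered. Finally, it would be of great interest to know whether dense linear programs also require a number of operations that is polynomially larger than their size.

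## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial, *SIAM J. Appl. Algebra Geom.* **2** (2018) 140–178.

[2] N.L. Alling, *Foundations of Analysis over Surreal Number Fields* (North-Holland, Amsterdam, 1987).

[3] A. Ambainis, K. Balodis, A. Belovs, T. Lee, M. Santha and J. Smotrovs, Separations in query complexity based on pointer functions, *J. ACM* **64** (2017); arXiv:1506.04719.

[4] W. Baur and V. Strassen, The complexity of partial derivatives, *Theoret. Comput. Sci.* **22** (1983) 317–330.

[5] M. Ben-Or, Lower bounds for algebraic computation trees, in: *Proc. 15th ACM Symposium on Theory of Computing* (1983) 80–86.

[6] A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, *Math. Oper. Res.* **26** (2001) 193–205.

[7] L. Blum, M. Shub and S. Smale, On a theory of computation and complexity over the real numbers, *Bull. Amer. Math. Soc.* **21** (1989) 1–46.

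[8] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry* (Springer, Berlin, 1998).

[9] Yu. Bogomolov, S. Fiorini, A. Maksimenko and K. Pashkovich, Small extended formulations for cyclic polytopes, *Discrete Comput. Geom.* **53** (2015) 809–816.

[10] D.P. Dobkin and R.J. Lipton, A lower bound of $\frac12n^2$ on linear search programs for the knapsack problem, *J. Comput. System Sci.* **16** (1978) 413–417.

[11] D.P. Dobkin and S.P. Reiss, The complexity of linear programming, *Theoret. Comput. Sci.* **11** (1980) 1–18.

[12] M. Göös, T. Pitassi and T. Watson, Deterministic communication vs. partition number, *SIAM J. Comput.* **47** (2018) 2435–2450.

[13] D. Grigoriev, Randomized complexity lower bound for arrangements and polyhedra, *Discrete Comput. Geom.* **21** (1999) 329–344.

[14] D. Grigoriev, M. Karpinski, F. Meyer auf der Heide and R. Smolensky, A lower bound for randomized algebraic decision trees, *Comput. Complexity* **6** (1997) 357–375.

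[15] D. Grigoriev, M. Karpinski and N. Vorobjov, Lower bound on testing membership to a polyhedron by algebraic decision and computation trees, *Discrete Comput. Geom.* **17** (1997) 191–215.

[16] S. Jiang, R. Kyng and G. Zöcklein, Solving linear programs in truly matrix multiplication time, arXiv:2612.24403 (2026).

[17] L.G. Khachiyan, A polynomial algorithm in linear programming, *Soviet Math. Dokl.* **20** (1979) 191–194.

[18] V. Klee and G.J. Minty, How good is the simplex algorithm?, in: O. Shisha, Ed., *Inequalities III* (Academic Press, New York, 1972) 159–175.

[19] Y. Li, J. Tang and C. Fang, Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390 (2026).

[20] J. Milnor, On the Betti numbers of real varieties, *Proc. Amer. Math. Soc.* **15** (1964) 275–280.

[21] J. Morgenstern, How to compute fast a function and all its derivatives, *SIGACT News* **16** (4) (1985) 60–62.

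[22] K. Mulmuley, Lower bounds in a parallel model without bit operations, *SIAM J. Comput.* **28** (1999) 1460–1509.

[23] OpenAI, preprint giving a strongly polynomial algorithm for linear programming (2026), as reported in [19].

[24] S. Smale, Mathematical problems for the next century, *Math. Intelligencer* **20** (2) (1998) 7–15.

[25] Finding the sink of an acyclic unique sink orientation takes superpolynomial time, arXiv:2612.37748 (2026).
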